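\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A simple algorithm for the gas station problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gas station problem asks for the cheapest way to drive between two of $n$ stations, when each station has its own fuel price, the tank has bounded capacity, and at most $\Delta$ refuelling stops may be made. Papadopoulos and Christofides solved it in $O(\Delta n^2+n^2\log n)$ steps, assuming that all pairwise distances are given and satisfy the triangle inequalities.

We give a short, self-contained proof of their theorem, based on a single recurrence. It never sorts the distances, and under the same assumptions it gives the bound $O(\Delta n^2)$.
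\end{abstract}

\maketitle

\section{Introduction}

When fuel prices vary from place to place, the shortest journey need not be the cheapest. A driver with a small tank has to decide both where to go and how much to buy on the way. Khuller, Malekian and Mestre~\cite{KMM} formalised this as the `gas station problem'.

The input is a complete graph on a set $V$ of $n$ vertices, a start $s\in V$, a destination $t\in V$, a tank capacity $U>0$ and a positive integer $\Delta$. Driving from $u$ to $v$ consumes $d(u,v)\geqslant 0$ units of gas, where $d(v,v)=0$, and a unit of gas costs $c(v)\geqslant 0$ at $v$. A \emph{route} is a finite sequence of drives and purchases, beginning at $s$, throughout which the gas level stays in $[0,U]$. A \emph{stop} is a purchase of a positive amount. We must find a cheapest route to $t$ with at most $\Delta$ stops, or report that there is none.

We make the same two assumptions as Papadopoulos and Christofides~\cite{PC}. First, the distances satisfy the triangle inequalities $d(u,w)\leqslant d(u,v)+d(v,w)$. Second, the tank is initially empty, and a purchase at $s$ counts as a stop. An arithmetic operation or a comparison takes one step.

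The problem was solved in $O(\Delta n^2\log n)$ steps in~\cite{KMM}, and the main theorem of~\cite{PC} lowers this to $O(\Delta n^2+n^2\log n)$. We give a simpler proof of that theorem, which also removes its second term.

\begin{theorem}\label{main}
On a complete graph with $n$ vertices whose distances satisfy the triangle inequalities, the gas station problem with at most $\Delta$ stops can be solved in $O(\Delta n^2)$ steps.
\end{theorem}

The difficulty comes from a car which leaves $w$ full, stops at $v$, and arrives at $u$ empty. It buys $d(w,v)+d(v,u)-U$ units at $v$, and we must make sure that this amount is not negative. This is a condition on all three vertices. In~\cite{PC} it is handled by sorting the edges at every $v$, so that the sets of permitted $w$ form a nested family as $u$ varies, and by a lemma which computes the successive differences of each family. This procedure serves one case of a pair of recurrences, which in turn rest on a normal form for optimal routes.

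We impose a different condition: having a full tank at $w$ must be cheaper than the best route to $u$ found so far. Nothing is lost, since otherwise there can be no improvement. The purchase is then automatically positive, since otherwise we would already have driven from $w$ to $u$ without stopping. As the new condition does not involve $v$, one list sorted by cost serves all the stations at once. The edge orderings and the nested families disappear, and one recurrence suffices. To justify it we need only adjust the last two stops of a route.

This use of a cost comparison is, as far as we know, new. The other ingredients are not. Moving a purchase to the cheaper of two consecutive stops is the exchange argument of~\cite{KMM}; see also~\cite{LGR}. Costs for empty and full tanks, and running minima, are used in~\cite{PC}. Our formulation is closest to that of Dorfman, Kaplan, Tarjan, Thorup and Zwick~\cite[Section~3.3]{DKTTZ}, who use the same states and the same quantities $\alpha$ and $\beta$ for the all-pairs problem. They compute the one-stop cost between every two states by a min-plus matrix product, in nearly cubic time. In their terms, we perform Bellman--Ford rounds on the states without computing that product.

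The next section proves Theorem~\ref{main}. It assumes no result from these papers.

\section{Proof of Theorem~\ref{main}}

A \emph{state} is one of the $2n$ pairs $(u,b)$ with $u\in V$ and $b\in\{0,U\}$. A route \emph{reaches} $(u,b)$ if it ends at $u$ with at least $b$ units of gas. For states $\sigma=(w,a)$ and $\tau=(u,b)$ and a vertex $v$, put
\[
\alpha(\sigma,v)=a-d(w,v),\qquad \beta(v,\tau)=b+d(v,u).
\]
Thus $\alpha$ is the gas left after driving directly from $\sigma$ to $v$, and $\beta$ is the gas needed to drive directly from $v$ to $\tau$. By the triangle inequalities, no detour without a stop leaves more or needs less.

We define numbers $C_r(\tau)$ by recursion on $r$. Let $C_0(u,b)=0$ if $b=d(s,u)=0$, and $C_0(u,b)=\infty$ otherwise. Given $C_r$, call a pair $(\sigma,v)$ \emph{admissible} for $\tau$ if
\[
\alpha(\sigma,v)\geqslant 0,\qquad \beta(v,\tau)\leqslant U\qquad\text{and}\qquad C_r(\sigma)<C_r(\tau).
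\]
Let $C_{r+1}(\tau)$ be the minimum of $C_r(\tau)$ and of the numbers
\begin{equation}\tag{$\ast$}
C_r(\sigma)+c(v)\bigl(\beta(v,\tau)-\alpha(\sigma,v)\bigr)
\end{equation}
over all pairs admissible for $\tau$.

\begin{lemma}\label{correct}
$C_r(\tau)$ is the minimum cost of a route which reaches $\tau$ with at most $r$ stops, or $\infty$ if there is no such route.
\end{lemma}

\begin{proof}
This holds for $r=0$, since a car without gas can only travel distance zero. Assume that it holds for some $r\geqslant 0$, and fix $\tau$.

We first show that if $C_{r+1}(\tau)$ is finite, then $\tau$ can be reached at no greater cost with at most $r+1$ stops. If $C_{r+1}(\tau)=C_r(\tau)$, this follows from the induction hypothesis. Otherwise $C_{r+1}(\tau)$ equals $(\ast)$ for some admissible $(\sigma,v)$. Reach $\sigma$ at cost $C_r(\sigma)$ with at most $r$ stops and drive to $v$, arriving with $x\geqslant\alpha(\sigma,v)\geqslant 0$ units. We have $x<\beta(v,\tau)$, for otherwise we could continue to $\tau$ without stopping, contrary to $C_r(\sigma)<C_r(\tau)$. So we can fill the tank to the level $\beta(v,\tau)\leqslant U$ and drive to $\tau$, at a total cost of at most $(\ast)$.

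Conversely, let a route of cost $K$ reach $\tau$ with at most $r+1$ stops. We show that $K\geqslant C_{r+1}(\tau)$. We may assume that $K<C_r(\tau)$, so there are exactly $r+1$ stops. Let the last one be at $v$.

If $r=0$, the car arrives at $v$ empty. If $r\geqslant 1$, let the previous stop be at $w$, and transfer as much of the purchase as possible from the dearer of these two stops to the cheaper, breaking a tie arbitrarily. The cost stays at most $K$, and the gas level changes only between the two stops. Neither purchase drops to zero, since $r$ stops would then reach $\tau$ for less than $C_r(\tau)$. Hence it is the tank that limits the transfer: the car now arrives at $v$ empty or leaves $w$ full.

Put $\sigma=(v,0)$ if the car arrives empty, and $\sigma=(w,U)$ otherwise. If the last stop raises the gas level from $x$ to $y$, then
\[
0\leqslant x\leqslant\alpha(\sigma,v)\qquad\text{and}\qquad\beta(v,\tau)\leqslant y\leqslant U.
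\]
An initial part of the route reaches $\sigma$ using only the first $r$ stops, so the induction hypothesis gives
\[
K\geqslant C_r(\sigma)+c(v)(y-x).
\]
In particular $C_r(\sigma)\leqslant K<C_r(\tau)$. Thus $(\sigma,v)$ is admissible and $K$ is at least $(\ast)$, which is at least $C_{r+1}(\tau)$.
\end{proof}

It remains to compute $C_{r+1}$ from $C_r$ in $O(n^2)$ steps. List the states as $\sigma_1,\ldots,\sigma_{2n}$ in non-decreasing order of $C_r$; even insertion sort is fast enough. For $v\in V$ and $0\leqslant j\leqslant 2n$ let
\[
M(v,j)=\min\bigl\{C_r(\sigma_i)-c(v)\alpha(\sigma_i,v)\;:\;i\leqslant j,\ \alpha(\sigma_i,v)\geqslant 0\bigr\},
\]
where an empty minimum is $\infty$. We obtain $M(v,j)$ from $M(v,j-1)$ in $O(1)$ steps, so the whole table takes $O(n^2)$ steps.

Now, for each state $\tau$, count the states $\sigma$ with $C_r(\sigma)<C_r(\tau)$. If there are $j$ of them, they are $\sigma_1,\ldots,\sigma_j$, and so
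\[
C_{r+1}(\tau)=\min\Bigl\{C_r(\tau),\ \min_{v\,:\,\beta(v,\tau)\leqslant U}\bigl[M(v,j)+c(v)\beta(v,\tau)\bigr]\Bigr\}.
\]
This takes $O(n)$ steps for each of the $2n$ states.

After $\Delta$ rounds, and so $O(\Delta n^2)$ steps, we know $C_\Delta(t,0)$. By Lemma~\ref{correct} this is the optimal cost, or $\infty$ if there is no route. If we record where each minimum is attained, the first half of the proof of the lemma builds an optimal route in $O(\Delta)$ further steps. This proves Theorem~\ref{main}.\qed

\section{Generalisations}

We end with some remarks on the scope of the argument.

\begin{enumerate}
\item We never used $d(u,v)=d(v,u)$, so the theorem holds for complete directed graphs which satisfy the triangle inequalities.

\item For a connected graph with $m$ edges of arbitrary non-negative lengths, we first replace $d$ by the shortest-path distance. Running Dijkstra's algorithm from every vertex does this in $O(mn+n^2\log n)$ additional steps; see~\cite{CLRS}.

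\item Suppose that the car starts with $g\in[0,U]$ units of gas. Add $(s,g)$ to the states, and let $C_0(u,b)$ be $0$ if $b+d(s,u)\leqslant g$ and $\infty$ otherwise. In the second half of the proof of Lemma~\ref{correct}, take $\sigma=(s,g)$ when $r=0$. The rest of the argument is unchanged.

\item One run gives the optimal cost $C_\Delta(u,0)$ for every destination $u$. Running the algorithm from every start solves the all-pairs problem in $O(\Delta n^3)$ steps, but faster algorithms for that problem are given in~\cite{Lin,DKTTZ}.

\item The table $M$ can be computed and used one vertex $v$ at a time. Apart from the input, we therefore need only $O(n)$ space to find the optimal cost, and $O(\Delta n)$ space to find a route as well.

\item For each fixed $\Delta\geqslant 3$, no deterministic algorithm improves on Theorem~\ref{main} by more than a constant factor. Take $U=1$ and split $V\setminus\{s,t\}$ into nearly equal parts $A$ and $B$. Give length $1$ to the edges from $s$ to $A$ and from $B$ to $t$, length $1$ or $2$ to each edge between $A$ and $B$, and length $2$ to all other edges. The triangle inequalities hold, and a route to $t$ with at most $\Delta$ stops exists exactly when some edge between $A$ and $B$ has length $1$. To report that there is no route, an algorithm must inspect all $\Omega(n^2)$ of these edges.
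\end{enumerate}

\end{document}
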